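\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bx}{\bar x}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{A Short Proof of the Extended Borwein--Preiss Variational Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the extended Borwein--Preiss variational principle of Kruger, Plubtieng and Seangwattana, \emph{J. Math. Anal. Appl.} 435, 1183--1193 (2016).
It uses one increasing sequence of functions whose limit has a one-point sublevel set.
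One clause of their theorem, concerning finitely many nonzero weights, is false as stated: an inequality claimed for all large indices holds in general only for some index.
Theorem~\ref{main} contains the corrected clause and all the other assertions in full.
It also gives the original clause when the gauge-type function satisfies the triangle inequality, and Proposition~\ref{sharp} shows that this condition is necessary.
\end{abstract}

\begin{keyword}
Borwein--Preiss variational principle \sep Ekeland variational principle \sep gauge-type function \sep sublevel set
\end{keyword}
\maketitle

\section{Introduction}

A lower semicontinuous function that is bounded below on a complete metric space need not attain its infimum.
Ekeland \cite{Eke74} showed that a minimum can be created, close to a given approximate minimizer, by adding a small multiple of a distance function.
Borwein and Preiss \cite{BorPre87} used a series of powers of the norm instead, which makes differentiable perturbations available in smooth Banach spaces.
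Their principle can be put as follows; cf.\ \cite[Theorem~2.5.3]{BorZhu05} and \cite[Theorem~1]{KPS}.

\begin{thm}[Borwein--Preiss variational principle]\label{BP}
Consider a lower semicontinuous function $f:X\to\R\cup\{+\infty\}$ on a Banach space, numbers $\epsilon,\la>0$ and $p\ge1$, and a point $x_0$ with $f(x_0)<\inf_Xf+\epsilon$.
One can find positive weights $\mu_0,\mu_1,\ldots$ with sum $1$ and points $x_i\to\bx$, with $\|\bx-x_i\|\le\la$ for all $i\ge0$, for which
\begin{equation}\label{BPf}
f+\frac{\epsilon}{\la^p}\sum_{i=0}^\infty\mu_i\|\cdot-x_i\|^p
\end{equation}
has a strict global minimum at $\bx$, of value at most $f(x_0)$.
\end{thm}

Li and Shi \cite[Theorem~1]{LiShi00} found a common extension of the two principles.
They work in a complete metric space with a ``gauge-type'' function $\rho$ and prescribed weights, which may vanish from some index $N$ on.
The case of positive weights, $N=+\infty$, is also proved by Borwein and Zhu \cite[Theorem~2.5.2]{BorZhu05} and, for more general distances, by Boonyam, Chaipunya and Kumam \cite[Theorem~3.1]{BCK}.
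Kruger, Plubtieng and Seangwattana \cite[Theorem~3]{KPS} refined the result of Li and Shi.
They prescribe the rate of convergence of $\{x_i\}$ and, for finite $N$, include the $\rho$-length of this sequence in the estimates.

Their theorem is the subject of this note.
The ingredients of our proof are known.
Adding one penalty at a time, centred at an approximate minimizer of the current function, is the idea of \cite{BorPre87}.
The shrinking closed sets are those of \cite{LiShi00,BorZhu05,KPS}, and they descend from the usual proof of Ekeland's principle \cite{Eke79}.
We obtain these sets, for every $N$, as \emph{sublevel sets of increasing functions at decreasing levels}.
This removes most of the work that follows the construction.

1) The sets are automatically nested, and their intersection is a sublevel set of the limit function.
For $N=+\infty$, the fact that this set is a single point is already the required strict minimality.
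The chains of inequalities between different stages used in \cite{BorZhu05,KPS,BCK} are not needed.

2) For finite $N$, the same recursion continues with indicator functions as penalties.
A single telescoping sum then replaces the three families of summed estimates in \cite{KPS}, which depend on the position of $N$ relative to two running indices.

\medskip
The statement itself needs one correction.
For finite $N$, part (iv) of \cite[Theorem~3]{KPS} asserts inequality \eqref{iv} below for \emph{all sufficiently large} $m$.
Take $X=\R$, $f(x)=e^x$, $\rho(x,y)=(x-y)^2$, $x_0=0$ and $N=\de_0=\epsilon=1$.
Letting $m\to\infty$ would give a point $\bx$ that minimizes $x\mapsto e^x+(x-\bx)^2$, although the derivative of this function at $\bx$ is $e^{\bx}\ne0$.
So that clause cannot be proved.
We prove the same inequality for \emph{some} $m\ge N-1$ in general, and for all large $m$ under the triangle inequality.
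No other conclusion is weakened.

Section~\ref{S2} contains the theorem and its complete proof.
Section~\ref{S3} collects remarks and recovers the two classical principles.
Section~\ref{S4} shows that the correction is sharp.

We write $\N=\{1,2,\ldots\}$ and $[h\le a]:=\{x\in X\mid h(x)\le a\}$.
The indicator function $\iota_S$ equals $0$ on $S$ and $+\infty$ elsewhere.
Empty sums are zero, and a series with nonnegative terms may have the sum $+\infty$.

\section{The Extended Variational Principle}\label{S2}

The admissible perturbations are the same as in \cite[Definition~2.5.1]{BorZhu05} and \cite[Definition~2]{KPS}.

\begin{defn}\label{gauge}
A \emph{gauge-type function} on a metric space $(X,d)$ is a continuous function $\rho:X\times X\to[0,+\infty]$ that vanishes on the diagonal and has the following property: for each $r>0$ there is an $s>0$ such that $d(x,y)<r$ whenever $\rho(x,y)\le s$.
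It satisfies the \emph{triangle inequality} if $\rho(x,z)\le\rho(x,y)+\rho(y,z)$ for all $x,y,z\in X$.
\end{defn}

Given a function $f$, weights $\de_i$ and points $x_i\to\bx$, we use the following abbreviations when $N$ is finite:
\[
g:=f+\sum_{i=0}^{N-2}\de_i\rho(\cdot,x_i),
\qquad
L_m:=\sup_{n\ge m}\left(\sum_{i=m}^{n-1}\rho(x_{i+1},x_i)+\rho(\bx,x_n)\right).
\]
We also state the assumption $f(x_0)<+\infty$, which is implicit in \cite{KPS}.

\begin{thm}[Extended Borwein--Preiss variational principle]\label{main}
Let $\rho$ be a gauge-type function on a complete metric space $X$, and let $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous.
Fix $N\in\N\cup\{+\infty\}$ and positive numbers $\epsilon$, $\de_i$ $(0\le i<N)$ and $\epsilon_i$ $(i\in\N)$ with $\epsilon_i\to0$.
For every $x_0\in X$ with
\[
f(x_0)\le\inf_Xf+\epsilon<+\infty,
\]
there is a sequence $\{x_i\}_{i=1}^\infty$ converging to a point $\bx\in X$ with the following properties.
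\begin{enumerate}
\item
$\rho(\bx,x_0)\le\epsilon/\de_0$.
\item
$\rho(\bx,x_i)\le\epsilon_i$ for all $i\in\N$.
\item
If $N=+\infty$, then
\[
f(\bx)+\sum_{i=0}^\infty\de_i\rho(\bx,x_i)\le f(x_0),
\]
and in particular this series converges.
If $N<+\infty$, then
\[
g(\bx)+\de_{N-1}L_{N-1}\le f(x_0),
\]
and in particular $\sum_{i=N-1}^\infty\rho(x_{i+1},x_i)$ converges.
\item
Let $x\in X\setminus\{\bx\}$. If $N=+\infty$, then
\[
f(x)+\sum_{i=0}^\infty\de_i\rho(x,x_i)>f(\bx)+\sum_{i=0}^\infty\de_i\rho(\bx,x_i).
\]
If $N<+\infty$, then
\begin{equation}\label{iv}
g(x)+\de_{N-1}\rho(x,x_m)>g(\bx)+\de_{N-1}L_m
\end{equation}
for some $m\ge N-1$.
If in addition $\rho$ satisfies the triangle inequality, then \eqref{iv} holds for all sufficiently large $m$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $K:=N-1$ (possibly $+\infty$), $\ga_n:=\de_{\min\{n,K\}}$, $\epsilon_0:=\epsilon/\de_0$ and $f_0:=f$.
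Suppose that we have a lower semicontinuous function $f_n\ge f$ and a point $x_n$ with
\begin{equation}\label{approx}
a_n:=f_n(x_n)\le\inf_Xf_n+\ga_n\epsilon_n<+\infty,
\end{equation}
as we do for $n=0$. Define
\[
S_n:=[f_n+\ga_n\rho(\cdot,x_n)\le a_n],
\qquad
f_{n+1}:=f_n+
\begin{cases}
\ga_n\rho(\cdot,x_n)&\text{if }n<K,\\
\iota_{S_n}&\text{if }n\ge K.
\end{cases}
\]
The set $S_n$ is closed and contains $x_n$.
In both cases $f_{n+1}$ is lower semicontinuous and $S_n=[f_{n+1}\le a_n]$.
A function has the same infimum on a nonempty sublevel set as on $X$.
Hence we can choose $x_{n+1}\in S_n$ satisfying \eqref{approx} for $n+1$, and then $a_{n+1}\le a_n$.

The functions $f_n$ increase to a function $F$, and the numbers $a_n$ decrease to a number $a\le f(x_0)$.
So the sets $S_n=[f_{n+1}\le a_n]$ decrease, and their intersection is $[F\le a]$.
By \eqref{approx}, we have $\rho(\cdot,x_n)\le\epsilon_n$ on $S_n$, so $\operatorname{diam}S_n\to0$ by Definition~\ref{gauge}.
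Cantor's intersection theorem gives a point $\bx$ with
\begin{equation}\label{key}
[F\le a]=\bigcap_{n=0}^\infty S_n=\{\bx\}.
\end{equation}
As $\bx,x_n\in S_n$, we obtain $x_n\to\bx$, (i) and (ii).

\underline{If $N=+\infty$}, then $F=f+\sum_{i=0}^\infty\de_i\rho(\cdot,x_i)$, and \eqref{key} says that $F(\bx)\le a<F(x)$ for $x\ne\bx$.
This proves (iii) and (iv).

\underline{If $N<+\infty$}, then $f_K=g$, and only indicator functions are added afterwards.
Thus, for $n\ge K$, we have $a_n=g(x_n)$ and
\begin{equation}\label{sets}
S_n=\bigcap_{m=K}^n[g+\de_K\rho(\cdot,x_m)\le g(x_m)].
\end{equation}
Let $K\le m\le n$.
Since $x_{i+1}\in S_i$ and $\bx\in S_n$,
\[
\de_K\rho(x_{i+1},x_i)\le g(x_i)-g(x_{i+1})\quad(m\le i<n),
\qquad
\de_K\rho(\bx,x_n)\le g(x_n)-g(\bx).
\]
Summing and taking the supremum over $n$, we get
\begin{equation}\label{length}
g(\bx)+\de_KL_m\le g(x_m).
\end{equation}
For $m=K$ this gives (iii), because $g(x_K)=a_K\le f(x_0)$.
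If $x\ne\bx$, then \eqref{key} and \eqref{sets} provide an $m\ge K$ with
\begin{equation}\label{out}
g(x_m)<g(x)+\de_K\rho(x,x_m),
\end{equation}
and \eqref{iv} follows from \eqref{length} and \eqref{out}.
Finally, under the triangle inequality, \eqref{out} passes from $m$ to $m+1$:
\[
g(x_{m+1})\le g(x_m)-\de_K\rho(x_{m+1},x_m)<g(x)+\de_K\rho(x,x_{m+1}).
\]
So in that case \eqref{iv} holds for all larger indices as well.
\end{proof}

\section{Comments and Consequences}\label{S3}

The proof gives slightly more than was stated. We keep its notation.

\begin{rem}\label{rems}
1. Continuity of $\rho$ was used only through the lower semicontinuity of the functions $\rho(\cdot,y)$, which is the assumption made in \cite{LiShi00}.

2. For $N=+\infty$ the minimum is strong, a property obtained in Banach spaces by Loewen and Wang \cite{LoeWan01}.
Indeed, \eqref{approx} and $F(\bx)\le a_n$ give
\[
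F(x)\ge f_n(x)+\de_n\rho(x,x_n)\ge F(\bx)+\de_n\bigl(\rho(x,x_n)-\epsilon_n\bigr)
\]
for all $x$ and $n$.
If $F(y_k)\to F(\bx)$, then for each $n$ we have $\rho(y_k,x_n)\le2\epsilon_n$ for all large $k$.
Since $\epsilon_n\to0$ and $x_n\to\bx$, it follows that $y_k\to\bx$.

3. For $2\le N<+\infty$ one can arrange that $m\ge N$ in \eqref{iv}, as in \cite{KPS}.
Choose $x_K$ with $\min\{\epsilon_K,\epsilon_N\}$ in place of $\epsilon_K$ in \eqref{approx}.
Then $x_N:=x_K$ is an admissible next point, because $f_N\ge f_K$ and $f_N(x_K)=f_K(x_K)$.
With this choice, \eqref{out} is the same inequality for $m=K$ and for $m=N$.
\end{rem}

As in \cite[Corollaries~9 and~11]{KPS}, the classical principles correspond to the two extreme values of $N$.

\begin{cor}\label{Banach}
Let $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous on a Banach space.
Let $p$, $\epsilon$, $\la$, $\mu_i$ $(i\ge0)$ and $r_i$ $(i\ge1)$ be positive, with $r_i\to0$.
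If $f(x_0)\le\inf_Xf+\mu_0\epsilon<+\infty$, then there are points $x_i\to\bx$ such that $\|\bx-x_0\|\le\la$, $\|\bx-x_i\|\le r_i$ for $i\ge1$, and the function \eqref{BPf} has a strict global minimum at $\bx$, of value at most $f(x_0)$.
\end{cor}

\begin{proof}
Use Theorem~\ref{main} with $N=+\infty$, $\rho(x,y)=\|x-y\|^p$, $\de_i=\mu_i\epsilon/\la^p$, $\epsilon_i=r_i^p$, and $\mu_0\epsilon$ in place of $\epsilon$.
\end{proof}

The strict inequality in Theorem~\ref{BP} allows us to take $\mu_0<1$.
That theorem follows by choosing the other weights so that $\sum_{i\ge0}\mu_i=1$, and taking $r_i\le\la$.

\begin{cor}[Ekeland variational principle]
Let $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous on a complete metric space $(X,d)$.
If $\epsilon,\la>0$ and $f(x_0)\le\inf_Xf+\epsilon<+\infty$, then some $\bx\in X$ satisfies $d(\bx,x_0)\le\la$ and
\[
f(\bx)+\frac\epsilon\la d(\bx,x_0)\le f(x_0),
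\qquad
f(x)+\frac\epsilon\la d(x,\bx)>f(\bx)\quad(x\ne\bx).
\]
\end{cor}

\begin{proof}
Take $N=1$, $\rho=d$, $\de_0=\epsilon/\la$ and $\epsilon_i=1/i$ in Theorem~\ref{main}.
Then $g=f$, and it remains to use $L_m\ge d(\bx,x_m)$ and $d(x,x_m)-d(\bx,x_m)\le d(x,\bx)$.
\end{proof}

\section{The Role of the Triangle Inequality}\label{S4}

Let $N$ be finite.
By \eqref{sets}, the relation $x\notin S_n$ means that \eqref{out} holds for \emph{some} $m$ between $K$ and $n$.
The proof of part (iv) in \cite{KPS} infers that it holds for $m=n$, and this is the step that fails.

No other choice of points can repair it.
If \eqref{iv} holds for each $x\ne\bx$ and all large $m$, then $L_m\ge0$ and the continuity of $\rho$ give
\begin{equation}\label{limit}
g(x)+\de_{N-1}\rho(x,\bx)\ge g(\bx)\quad\text{for all }x\in X,
\end{equation}
as noted in \cite[Corollary~5]{KPS}.
We show that this consequence can be impossible to satisfy.

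\begin{prop}\label{sharp}
Let $\rho$ be a gauge-type function on a complete metric space $X$.
The conclusion of Theorem~\ref{main}, with \eqref{iv} required for all sufficiently large $m$, holds for all admissible data if and only if $\rho$ satisfies the triangle inequality.
\end{prop}

\begin{proof}
Sufficiency is part of Theorem~\ref{main}.
If the triangle inequality fails, there are points $u,v,w$, necessarily distinct, and a number $t>0$ with
\[
\rho(w,u)>\rho(w,v)+\rho(v,u)+2t.
\]
Define a lower semicontinuous function by
\[
f(w):=0,\qquad f(v):=\rho(w,v)+t,\qquad f(u):=f(v)+\rho(v,u)+t,
\]
and $f:=+\infty$ elsewhere.
Take $N=\de_0=1$, $x_0=u$ and $\epsilon=f(u)$, so that $g=f$.
By (iii), $f(\bx)+\rho(\bx,u)\le f(u)$, which leaves only $\bx=u$ and $\bx=v$.
In the first case \eqref{limit} fails at $x=v$, and in the second it fails at $x=w$.
\end{proof}

This construction also shows that the index $m=0$ has to be allowed in \eqref{iv} when $N=1$.
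Take $X=\{0,1,2\}$, $(u,v,w)=(0,1,2)$, $\rho(x,y)=(x-y)^2$, $t=1/2$ and all $\epsilon_i<1$.
Then (ii) forces $x_m=\bx$ for $m\ge1$, so \eqref{iv} fails for every $m\ge1$ at a point where \eqref{limit} fails.

The failure of the original clause is not confined to $N=1$.

\begin{exmp}
Let $X$ be the closed unit ball of the sequence space $c_0$, and put
\[
f(x):=\sum_{k=1}^\infty2^{-k}x(k),\qquad\rho(x,y):=\|x-y\|_\infty^2,\qquad x_0:=0,\qquad\epsilon:=1.
\]
Take any finite $N$, any positive weights $\de_0,\ldots,\de_{N-1}$, and any points $\bx,x_1,x_2,\ldots$ in $X$.
Since coordinates tend to zero, there is a $k$ such that $|\bx(k)|<1$ and $|\bx(k)-x_i(k)|<\|\bx-x_i\|_\infty$ for every $i\le N-2$ with $x_i\ne\bx$.
Let $x$ be obtained from $\bx$ by decreasing its $k$th coordinate by a small $t>0$.
Then $x\in X$ and $\rho(x,x_i)\le\rho(\bx,x_i)$ for all such $i$, while $\rho(x,\bx)=t^2$.
Therefore
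\[
g(x)+\de_{N-1}\rho(x,\bx)-g(\bx)\le-2^{-k}t+t^2\sum_{i=0}^{N-1}\de_i<0
\]
for small $t$, and \eqref{limit} fails.
\end{exmp}

The same inference is made in the finite case of the vector principle \cite[Theorem~11(iv)]{KPSv} and in \cite[Theorem~4.1(c)]{BCK}.
The example $f(x)=e^x$ from the Introduction applies to these two statements as well.
The case $N=+\infty$ and Corollaries~8, 9 and~11 of \cite{KPS} are unaffected.

\end{document}
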